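\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{a4wide,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\Nw}{\mathcal N(w)}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Controllability to rest with pauses]{Controllability to rest of heat equations with memory:\\ can the control pause?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a moving control that visits the whole domain, but pauses on its way, can bring a heat equation with memory permanently to rest. The kernel is an exponential polynomial plus or minus a bounded completely monotone function. We prove that every open control region visiting all points of the closed domain suffices if and only if the completely monotone part is a sum $\sum a_ke^{-\gamma_kt}$ whose rates satisfy M\"untz's condition and whose intervals $[\gamma_k,\gamma_k+a_k]$ pass a Wiener test for logarithmic capacity. For all other kernels in the class, a solution that comes to rest already vanishes on every open set to which the control does not return. No nonzero initial state can then be brought to rest by a control that works in stages, each of which begins with a pause and misses some open set. For $\gamma_k=k^2$ and nonincreasing $a_k$, the test is the convergence of $\sum 1/\log(1/a_k)$.
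\end{abstract}

\maketitle

\section{Introduction}

Moving controls entered the theory of heat equations with memory in response to a negative result. Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary, let $T>0$, and consider
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
\displaystyle y_t-\Delta y+\int_0^tM(t-s)y(s)\,ds=u\chi_{\omega(t)}&\mbox{in }(0,\infty)\times\Omega,\\[2mm]
y=0&\mbox{on }(0,\infty)\times\partial\Omega,\\[1mm]
y(0)=y_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $y_0$ and $u$ are square integrable, and the sets $\omega(t)$ are the sections of an open set $G\subset(0,T)\times\R^n$, the \emph{control region}. In particular, no control acts after time $T$. If $M=0$, any fixed nonempty open set $\omega\subset\Omega$ gives null controllability (\cite{LR}). A memory term generally destroys null controllability from a fixed region (\cite{GI,HP}).

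Building on \cite{CRZ}, Chaves-Silva, Zhang and Zuazua \cite{CZZ} recovered it by letting $\omega(t)$ move. For kernels of the form $e^{at}$ times a polynomial, they obtained the \emph{memory-type} null controllability property
\begin{equation}\label{mt}
y(T)=0,\qquad \int_0^TM(T-s)y(s)\,ds=0.
\end{equation}
Their Assumption 4.1 asks that $\omega(t)$ visit every point of $\overline\Omega$. It also asks, among other things, that $\omega(t)$ meet $\Omega$ at all times and that no continuous path avoid it.

Later work suggests that only the visits matter. For analytic kernels, Wang, Zhang and Zuazua \cite{WZZ} characterized two-sided observability of the state by a lower bound on the total time for which each point is observed. For finite sums of exponentials, the preprint \cite{JG} states that visiting every point is sufficient for \eqref{mt}. Neither condition is sensitive to the order of the visits or to pauses between them.

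The purpose of \eqref{mt} is to leave the system in equilibrium. It is necessary for this, but in general not sufficient (see \cite{SV}, and \cite[Section 6]{P} for a discussion). For instance, if $M(t)=\sum_ka_ke^{-\gamma_kt}$, then \eqref{eq} reads
$$
y_t-\Delta y+\sum_ka_kz_k=u\chi_{\omega(t)},\qquad \partial_tz_k+\gamma_kz_k=y,\qquad z_k(0)=0.
$$
Equilibrium requires every $z_k(T)$ to vanish, whereas \eqref{mt} cancels one linear combination of them. The treatment of infinitely many such ordinary differential equations is posed as an open problem in \cite{LZZ}. We work with equilibrium itself.

\begin{definition}\label{def}
A solution of \eqref{eq} comes to rest if $y(t)=0$ for all $t\ge T$. The equation is controllable to rest from $G$ if, for each $y_0\in L^2(\Omega)$, some control makes the solution come to rest. The region $G$ is called
\begin{itemize}
\item covering, if $\overline\Omega\subset\bigcup_t\omega(t)$;
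\item intermittent, if there are times $0=\sigma_0<\dots<\sigma_N=T$, a number $\varepsilon>0$ and nonempty open sets $U_\ell\subset\Omega$ such that, for each $\ell<N$, $\omega(t)$ misses $\Omega$ for $\sigma_\ell<t<\sigma_\ell+\varepsilon$ and misses $U_\ell$ for $\sigma_\ell<t<\sigma_{\ell+1}$;
\item separating, if some $\theta\in C^\infty(\R\times\overline\Omega)$ equals $1$ for $t\le0$, equals $0$ for $t\ge T$, and has $\nabla_{t,x}\theta$ supported in a compact subset of $G$.
\end{itemize}
\end{definition}

A thin slab that crosses $\overline\Omega$ at constant speed is separating. The simplest region that is both covering and intermittent consists of two heaters used one after the other:
\begin{equation}\label{two}
G=\big(\tfrac T5,\tfrac{2T}5\big)\times\omega_1\ \cup\ \big(\tfrac{3T}5,\tfrac{4T}5\big)\times\omega_2,\qquad
\overline\Omega\subset\omega_1\cup\omega_2,\quad\Omega\not\subset\overline{\omega_1},\quad\Omega\not\subset\overline{\omega_2}.
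\end{equation}
Our question is whether such a control, which pauses, can still bring the system to rest. We answer it for all kernels
\begin{equation}\label{class}
M(t)=M_0(t)\pm\int_{[0,\infty)}e^{-\gamma t}\,d\rho(\gamma),
\end{equation}
where $M_0$ is a real exponential polynomial and $\rho$ is a finite nonnegative measure. This class, assumed throughout, contains the kernels of \cite[Section 4]{CZZ} and all bounded completely monotone functions.

Two conditions appear. The first is the M\"untz condition
\begin{equation}\label{M}
\rho=\sum_{k\ge1}a_k\delta_{\gamma_k},\qquad a_k>0,\quad\gamma_1<\gamma_2<\cdots,\qquad\sum_k\frac1{1+\gamma_k}<\infty,
\end{equation}
where the sum may be finite or empty. For the second, let $\capa$ denote logarithmic capacity and put
$$
I_j=\{k:2^j\le\gamma_k<2^{j+1}\},\qquad E_j=\bigcup_{k\in I_j}[\gamma_k,\gamma_k+a_k],\qquad L_j=\log\frac{2^j}{\capa E_j}.
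$$
Then $L_j\ge1$ for large $j$, with $L_j=\infty$ if $I_j$ is empty. The Wiener condition is
\begin{equation}\label{W}
\sum_{j\text{ large}}\frac1{L_j}<\infty.
\end{equation}
We show that these conditions divide the class \eqref{class} into three parts.
\begin{enumerate}
\item If \eqref{M} and \eqref{W} hold, then \eqref{eq} is controllable to rest from every covering region (Theorem \ref{main}).
\item If \eqref{M} holds and \eqref{W} fails, then a solution that comes to rest vanishes on an open set from the moment the control leaves that set for good (Theorem \ref{rigid}). From an intermittent region, covering or not, only $y_0=0$ can be brought to rest (Corollary \ref{pause}). Separating regions still give controllability to rest (Proposition \ref{sep}).
\item If \eqref{M} fails, then only the zero solution comes to rest (Proposition \ref{muntz}).
\end{enumerate}
The third statement is of a familiar kind. For the Gurtin--Pipkin equation, obstructions to rest were found by Ivanov and Pandolfi \cite{IP}, and by Romanov \cite{Ro} for certain series of exponentials and controls on the whole domain. Our main contribution is the first two statements and the exact threshold between them.

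This threshold depends on the amplitudes $a_k$ as well as on the rates. For
$$
M(t)=\sum_{k\ge1}e^{-k^\alpha}e^{-k^2t},
$$
the heaters \eqref{two} bring every initial state to rest if $\alpha>1$, and no nonzero one if $0<\alpha\le1$. They also fail for $\sum k^{-2}e^{-k^2t}$, which up to scaling is the mean temperature of a cooling ball. They succeed for every kernel of \cite[Section 4]{CZZ}, but fail once any nonzero multiple of this last series is added. Hence, for infinitely many relaxation modes and with rest as the goal, the geometric hypothesis of \cite{CZZ} cannot in general be reduced to the covering condition.

The reason is that the Laplace transform of $M$ is very large near each pole $-\gamma_k$. There the transformed equation is dominated by its memory term, and distant parts of $\Omega$ hardly interact. Condition \eqref{W} decides whether these neighbourhoods of the poles are large enough to determine the growth of an entire function. It is a version of the classical test for exceptional sets in the Phragm\'en--Lindel\"of principle (\cite{AH,LF}).

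Section \ref{s2} reduces controllability to rest to an observability inequality for finite exponential sums. Section \ref{s3} contains the negative results. In Section \ref{s4} we prove the inequality, deduce the criterion, and transfer it to memory in the principal part for completely monotone kernels with bounded derivative. Section \ref{s5} collects open questions.

\section{Solutions at rest and duality}\label{s2}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $(g,g')=\int_\Omega gg'\,dx$. Let $(e_i)$ be a real orthonormal basis of Dirichlet eigenfunctions, $-\Delta e_i=\mu_ie_i$, and let $g_i=(g,e_i)$. Laplace transforms in time are denoted by $\h g(\lambda)=\int e^{-\lambda t}g(t)\,dt$. Positive constants $c,C$ may change between occurrences. Put
$$
f=u\chi_{\omega(t)},\qquad m=\h M,\qquad q(\lambda)=\lambda+m(\lambda).
$$
The weak solution $y\in C([0,\infty);L^2(\Omega))$ of \eqref{eq} grows at most exponentially, and for large $\re\lambda$,
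\begin{equation}\label{lap}
(q(\lambda)+\mu_i)\,\h y_i(\lambda)=y_{0,i}+\h f_i(\lambda).
\end{equation}

\begin{proposition}\label{muntz}
If a solution $y\not\equiv0$ comes to rest, then \eqref{M} holds.
\end{proposition}

\begin{proof}
Some $\h y_i$ is a nonzero entire function. By \eqref{lap}, $\int(\lambda+\gamma)^{-1}d\rho(\gamma)$ extends meromorphically to $\C$. By Stieltjes inversion, $\rho$ is a sum of atoms $\gamma_k$ without finite accumulation point. By \eqref{lap} again, $\h y_i(-\gamma_k)=0$ for all but finitely many $k$. Since $e^{T\lambda}\h y_i(\lambda)$ is bounded for $\re\lambda<0$, the Blaschke condition gives \eqref{M}.
\end{proof}

Assume \eqref{M} for the remainder of this section. Whenever \eqref{M} holds, we move finitely many terms into $M_0$ so that
\begin{equation}\label{norm}
m(\lambda)=m_0(\lambda)\pm\sum_k\frac{a_k}{\lambda+\gamma_k},\qquad\sum_ka_k\le1,\qquad\sum_k\frac1{\gamma_k}\le\frac1{100},
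\end{equation}
where $m_0$ is rational and vanishes at infinity. This does not affect \eqref{W}, and it makes $L_j\ge1$ for all $j$. Let $D$ be the product of the denominator of $m_0$ with $\prod_k(1+\lambda/\gamma_k)$. Both $D$ and $Dm$ are entire functions of exponential type zero.

Let $\Gamma_r$ be the positively oriented boundary of
$$
\Sigma_r=\{|\lambda|<r\}\cup\{|\arg(-\lambda)|<\pi/4\}.
$$
For large $r$ and $\lambda\notin\Sigma_r$ we have $|m(\lambda)|\le1$, hence $|q(\lambda)+\mu_i|\ge c(|\lambda|+\mu_i)$. So if $f=0$ for $t>\sigma$, the usual deformation of the inversion contour gives
\begin{equation}\label{inv}
y(t)=\frac1{2\pi\ii}\int_{\Gamma_r}e^{\lambda t}(q(\lambda)-\Delta)^{-1}\big(y_0+\h f(\lambda)\big)\,d\lambda,\qquad t>\sigma.
\end{equation}
In particular, $y$ is real analytic from $(\sigma,\infty)$ to $L^2(\Omega)$.

\begin{proposition}\label{rest}
Assume \eqref{M}, and let $f=0$ for $t>\sigma$, where $\sigma\ge0$. The following are equivalent:

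(i) $y(t)=0$ for all $t\ge\sigma$;

(ii) $y$ vanishes on a nonempty open subset of $(\sigma,\infty)\times\Omega$;

(iii) for every $i$, $y_{0,i}+\h f_i$ vanishes at the zeros of $q+\mu_i$, counted with multiplicity.
\end{proposition}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). By analyticity in time, $y=0$ on some cylinder $(\sigma,\infty)\times U$, so $\h y|_U$ is entire. The function $\h y=(q-\Delta)^{-1}(y_0+\h f\,)$ is meromorphic away from the poles of $m$. At a point where $q=-\mu_i$, the coefficients of its principal part lie in the eigenspace of $\mu_i$ and vanish on $U$. They are therefore zero, because eigenfunctions are analytic in $\Omega$. This gives (iii).

Assume (iii). Then $\h y_i=D(y_{0,i}+\h f_i)/(Dq+\mu_iD)$ is entire. Being an entire quotient of functions of exponential type, it has exponential type (\cite[Chapter I]{Lev}). The function $e^{\sigma\lambda}\h y_i(\lambda)$ is bounded on $\Gamma_r$, hence in $\Sigma_r$ by the Phragm\'en--Lindel\"of principle. By Cauchy's theorem, every component of \eqref{inv} vanishes. This gives (i).
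\end{proof}

Let $\E$ be the space of finite complex linear combinations of the functions $t^le^{\lambda t}e_i(x)$, where $\lambda$ is a zero of $q+\mu_i$ of multiplicity greater than $l$. Put $G^*=\{(T-t,x):(t,x)\in G,\ x\in\Omega\}$.

\begin{proposition}\label{dual}
Assume \eqref{M}. Equation \eqref{eq} is controllable to rest from $G$ provided that
\begin{equation}\label{obs}
\|w(T)\|\le C\|w\|_{L^2(G^*)},\qquad\forall\,w\in\E.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{obs} and the Riesz theorem, there is an $f\in L^2$ that vanishes outside $G$ and satisfies
$$
(y_0,w(T))+\int_0^T(f(t),w(T-t))\,dt=0,\qquad\forall\,w\in\E.
$$
For $w=t^le^{\lambda t}e_i$ this reads $\partial_\lambda^l\big[e^{\lambda T}(y_{0,i}+\h f_i(\lambda))\big]=0$. Thus Proposition \ref{rest}(iii) holds with $\sigma=T$. For real data we take the real part of $f$.
\end{proof}

\section{The case of a divergent Wiener series}\label{s3}

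We first show that, when \eqref{W} fails, exponential decay near the poles of $m$ spreads to a whole half-plane. For $r>0$ set
$$
\Xi_r=\big\{\zeta:\ \re\zeta>0,\ |\zeta|\ge r,\ |\zeta|^5\le|m(-\zeta)|<\infty\big\}.
$$
We use Frostman's theorem (\cite[Theorem 3.3.4]{Ra}): the equilibrium measure $\nu_j$ of a nonempty $E_j$ satisfies $\int\log|\zeta-x|\,d\nu_j(x)\ge\log\capa E_j$ for all $\zeta\in\C$. This potential is continuous, since $E_j$ is a finite union of nondegenerate intervals.

\begin{lemma}\label{spread}
Assume that \eqref{M} holds and \eqref{W} fails. Let $h$ be bounded and holomorphic for $\re\zeta>0$, and let $|h(\zeta)|\le Ce^{-\tau\re\zeta}$ on $\Xi_r$ for some $r,\tau>0$. Then $|h(\zeta)|\le Ce^{-c\re\zeta}$ for all $\re\zeta>0$.
\end{lemma}

\begin{proof}
We may suppose $|h|\le1$. We first transfer the bound to the sets $E_j$. Put $\eta_k=a_k\gamma_k^{-6}$. On two thirds of the circle $|\zeta-\gamma_k|=\eta_k$ we have $|\im\zeta|\ge\eta_k/2$, and there
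\begin{equation}\label{sign}
\Big|\im\sum_l\frac{a_l}{\gamma_l-\zeta}\Big|=\sum_l\frac{a_l|\im\zeta|}{|\gamma_l-\zeta|^2}\ge\frac{a_k}{2\eta_k}=\frac{\gamma_k^6}2.
\end{equation}
For large $k$ these arcs lie in $\Xi_r$. The Poisson inequality for $\log|h|\le0$ then gives
$$
\log|h(\zeta)|\le\tfrac29(C-\tau\gamma_k)\le-\tfrac15\tau\gamma_k,\qquad|\zeta-\gamma_k|\le\eta_k/2.
$$
Apply the three circles theorem with radii $\eta_k/2<a_k<\gamma_k$. Since $2\gamma_k/\eta_k\le(\gamma_k/a_k)^8$, we get $\log|h|\le-\tau\gamma_k/40$ for $|\zeta-\gamma_k|\le a_k$. Therefore
\begin{equation}\label{onE}
\log|h|\le-\tfrac1{40}\tau2^j\quad\mbox{on }E_j,\quad\mbox{for all large }j.
\end{equation}

Given a large $J$, choose $J'$ with $1\le\sum_{j=J}^{J'}1/L_j\le2$. Omitting the empty sets $E_j$, define the Green potentials
$$
v_j(\zeta)=\int\log\Big|\frac{\zeta+x}{\zeta-x}\Big|\,d\nu_j(x),\qquad v=\sum_{j=J}^{J'}\frac{2^j}{L_j}v_j.
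$$
Note that $E_j\subset[2^j,3\cdot2^j]$. On $E_l$ we have $v_j\le L_j+\log15\le4L_j$ if $|j-l|\le2$, by Frostman's theorem. If $|j-l|\ge3$, a direct bound on the integrand gives $v_j\le C2^{-|j-l|}$ on $E_l$. Hence $v\le C2^l$ on $E_l$, with an absolute constant $C$.

By \eqref{onE}, there is $\varepsilon>0$, independent of $J$, such that $\log|h|+\varepsilon v\le0$ on $E_J\cup\dots\cup E_{J'}$. This function is subharmonic in the rest of the half-plane, and $v$ tends to zero on the imaginary axis and at infinity. By the maximum principle, $\log|h|\le-\varepsilon v$ for $\re\zeta>0$.

Finally, for $\re\zeta>0$ and $|\zeta|\le x$,
$$
\log\Big|\frac{\zeta+x}{\zeta-x}\Big|=\frac12\log\Big(1+\frac{4x\re\zeta}{|\zeta-x|^2}\Big)\ge\frac{\re\zeta}{4x}.
$$
Thus $v(\zeta)\ge\re\zeta/12$ when $|\zeta|\le2^J$. Letting $J\to\infty$ proves the lemma.
\end{proof}

This yields a backward uniqueness theorem that is local in space. No condition is imposed on $y$ along $\partial U$.

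\begin{theorem}\label{rigid}
Assume that \eqref{M} or \eqref{W} fails. Let $y$ be a solution of \eqref{eq} that comes to rest, let $t_0\ge0$, and let $U\subset\Omega$ be open. If $f=0$ on $(t_0,\infty)\times U$, then $y=0$ on $(t_0,\infty)\times U$.
\end{theorem}

\begin{proof}
By Proposition \ref{muntz} we may assume \eqref{M}. The function $Y(\lambda)=\int_0^\infty e^{-\lambda t}y(t_0+t)\,dt$ is entire, and $\|Y(\lambda)\|\le Ce^{T|\lambda|}$. Split the memory integral at $t_0$, transform the equation and continue analytically. Away from the poles this gives
\begin{equation}\label{loc}
q(\lambda)(Y(\lambda),\phi)=(F(\lambda),\phi)+(Y(\lambda),\Delta\phi),\qquad\phi\in C_c^\infty(U),
\end{equation}
where
$$
F(\lambda)=y(t_0)-F_0(\lambda)\mp\sum_k\frac{a_k}{\lambda+\gamma_k}\int_0^{t_0}e^{-\gamma_k(t_0-s)}y(s)\,ds.
$$
The term $F_0$ comes from $M_0$; it is rational and vanishes at infinity. Let
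$$
\Pi(\zeta)=\prod_k\frac{\gamma_k-\zeta}{\gamma_k+\zeta}.
$$
For $\re\zeta>0$ we have $|\Pi(\zeta)|\le\min(1,|\gamma_k-\zeta|)$ for every $k$. Hence $\Pi(\zeta)F(-\zeta)$ is bounded there for large $|\zeta|$.

Fix $\phi\in C_c^\infty(U)$ of Gevrey order $2$, so that $\|\Delta^l\phi\|\le C(Cl^4)^l$ for $l\ge1$. Iterating \eqref{loc}, we find
$$
(Y,\phi)=\sum_{l=0}^{N-1}q^{-l-1}(F,\Delta^l\phi)+q^{-N}(Y,\Delta^N\phi).
$$
Evaluate this at $\lambda=-\zeta$, with $\zeta\in\Xi_r$, $r$ large and $N=\lceil|\zeta|\rceil$. Then $|q|\ge|\zeta|^5/2$, so $|q|^{-l}\|\Delta^l\phi\|\le C(C/|\zeta|)^l$ for $l\le N$. Consequently
\begin{equation}\label{bdd}
|\Pi(\zeta)\,(Y(-\zeta),\phi)|\le C+C(C/|\zeta|)^{|\zeta|}e^{T|\zeta|}\le C,\qquad\zeta\in\Xi_r.
\end{equation}

Suppose that $g(t)=(y(t_0+t),\phi)$ is not identically zero for $t\ge0$, and let $\tau>0$ be the largest point of its support. The function
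$$
h_0(\zeta)=e^{-\tau\zeta}(Y(-\zeta),\phi)=\int_0^\tau e^{-\zeta s}g(\tau-s)\,ds
$$
is bounded for $\re\zeta>0$. By \eqref{bdd}, Lemma \ref{spread} applies to $\Pi h_0$, so $e^{c\zeta}\Pi h_0$ is bounded in the half-plane. Division by the Blaschke product $\Pi$ preserves boundedness, so $e^{c\zeta}h_0$ is bounded too. By the Paley--Wiener theorem, $g$ vanishes just to the left of $\tau$, a contradiction. Since the admissible $\phi$ are dense in $L^2(U)$, the theorem follows.
\end{proof}

\begin{corollary}\label{pause}
Assume that \eqref{M} or \eqref{W} fails, and let $G$ be intermittent. If a solution of \eqref{eq} comes to rest, then $y_0=0$.
\end{corollary}

\begin{proof}
Again we may assume \eqref{M}. Let $y^\ell$ be the solution with initial state $y_0$ and right-hand side $f\chi_{\{t<\sigma_\ell\}}$. We show by downward induction that $y^\ell=0$ for $t\ge\sigma_\ell$. For $\ell=N$ this is the hypothesis. Suppose it holds for $\ell+1$. The right-hand side for $y^{\ell+1}$ vanishes on $(\sigma_\ell,\infty)\times U_\ell$, so $y^{\ell+1}$ vanishes there by Theorem \ref{rigid}. Because of the pause, $y^\ell=y^{\ell+1}$ until time $\sigma_\ell+\varepsilon$. Hence $y^\ell$ satisfies Proposition \ref{rest}(ii) with $\sigma=\sigma_\ell$, which completes the induction. The case $\ell=0$ gives $y_0=0$.
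\end{proof}

\section{Controllability to rest with moving controls}\label{s4}

We now show that \eqref{M} and \eqref{W} remove every obstruction. The plan is to build a convolution in time that almost annihilates the modes created by the memory, and leaves modes that can be observed as for the heat equation.

\subsection{Preliminaries on entire functions}

Let $\mathcal P_\delta$ be the set of Laplace transforms of smooth functions supported in $[-\delta,\delta]$. By the Paley--Wiener theorem, it consists of the entire functions of exponential type at most $\delta$ that decrease rapidly on $\ii\R$. By a \emph{M\"untz product} we mean a finite or infinite product $\prod_l(1+\lambda/x_l)$ with $x_l>0$ and $\sum1/x_l<\infty$. The following multiplier is classical (see, e.g., \cite{LK}).

\begin{lemma}\label{mult}
Let $H$ be a nonzero polynomial times a M\"untz product, and let $\delta>0$. There is an entire function $\Theta$ such that $|\Theta(\lambda)|\le e^{\delta|\lambda|/2}$, the function $\Phi=\Theta H$ belongs to $\mathcal P_\delta$, and
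\begin{equation}\label{rays}
|\Phi(\lambda)|\ge e^{-o(|\lambda|)}\quad\mbox{as }\lambda\to\infty\mbox{ with }|\arg(-\lambda)|=\pi/4.
\end{equation}
\end{lemma}

\begin{proof}
Put $s(\lambda)=\lambda^{-1}\sinh\lambda$ and
$$
\Theta(\lambda)=\prod_{l\ge l_0}s(2\lambda/x_l)\prod_{l\ge l_0}s(2^{-l}\lambda).
$$
Since $|s(\lambda)|\le e^{|\lambda|}$, the upper bound holds for large $l_0$. For real $\xi$ we have $|s(2\ii\xi)(1+\ii\xi)|\le1$, and the second product decreases rapidly on $\ii\R$. Hence $\Phi\in\mathcal P_\delta$.

On the two rays $\lambda^2$ is purely imaginary, so the product formula for $\sinh$ gives $|\Theta|\ge1$. There we also have
$$
|1+\lambda/x_l|\ge\max(2^{-1/2},1-|\lambda|/x_l)\ge e^{-2\min(1,|\lambda|/x_l)}.
$$
As $\sum_l\min(1,|\lambda|/x_l)=o(|\lambda|)$, this proves \eqref{rays}.
\end{proof}

Next we divide an exponential by $\lambda^N\Phi$, using Hermite's interpolation integral.

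\begin{lemma}\label{divi}
Let $\Phi\in\mathcal P_\delta$ satisfy \eqref{rays}. For each large integer $N$ there is $r\in[N,2N]$ such that, for every $s\in[\delta,T+2]$,
\begin{equation}\label{bez}
e^{s\lambda}=\h\psi(\lambda)+\lambda^N\Phi(\lambda)R(\lambda),\qquad\lambda\in\Sigma_r.
\end{equation}
Here $\psi$ is supported in $[-\delta,\delta]$, $R$ is holomorphic in $\Sigma_r$, and
$$
\|\psi\|_{L^2}\le C_N,\qquad|R(\lambda)|\le\frac{(C_0/N)^N}{\dist(\lambda,\Gamma_r)}.
$$
The constants do not depend on $s$, and $C_0$ does not depend on $N$.
\end{lemma}

\begin{proof}
By the minimum modulus theorem for functions of exponential type (\cite[Chapter I, Theorem 11]{Lev}), $|\Phi|\ge e^{-CN}$ on some circle $|\lambda|=r\in[N,2N]$. For $\lambda\notin\Gamma_r$ define
$$
R(\lambda)=\frac1{2\pi\ii}\int_{\Gamma_r}\frac{e^{s\zeta}}{\zeta^N\Phi(\zeta)}\,\frac{d\zeta}{\zeta-\lambda},\qquad
\Psi(\lambda)=e^{s\lambda}\chi_{\Sigma_r}(\lambda)-\lambda^N\Phi(\lambda)R(\lambda).
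$$
The choice of $r$ and \eqref{rays} give the stated bound for $R$ on both sides of $\Gamma_r$. The jumps of the two terms of $\Psi$ across $\Gamma_r$ cancel, so $\Psi$ is entire.

The function $\dist(\cdot,\Gamma_r)^{-1/2}$ has bounded integrals over unit discs. The mean value inequality for $|\Psi|^{1/2}$ therefore gives $|\Psi(\lambda)|\le C_N(1+|\lambda|)^Ne^{\delta|\lambda|}$ in $\C$. Also $|\Psi|\le C_N|\lambda^N\Phi|$ for $\lambda\in\ii\R$ with $|\lambda|\ge r+1$. By the Paley--Wiener theorem, $\Psi=\h\psi$ with $\psi$ as claimed.
\end{proof}

Assume \eqref{M}. We enclose the poles of $m$ in discs. Put $\gamma_0=0$, and choose $r_0>0$ so that $|m_0|\le1/4$ and $m_0$ is $\frac14$-Lipschitz on $\{|\lambda|\ge r_0\}$. For $k\ge1$ put $r_k=(a_k\gamma_k)^{1/2}\le\gamma_k/10$. Define
$$
\B=\bigcup_{k\ge0}\{|\lambda+\gamma_k|<r_k\},\qquad\B'=\bigcup_{k\ge0}\{|\lambda+\gamma_k|\le2r_k\}.
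$$
By \eqref{norm}, $\sum_{k\ge1}a_k/r_k\le1/10$ and $\sum_{k\ge1}a_k/r_k^2\le1/100$. Hence
\begin{equation}\label{lip}
|m(\lambda)|\le\tfrac12,\qquad|q'(\lambda)|\ge\tfrac12,\qquad|q(\lambda)-q(\lambda')|\ge\tfrac12|\lambda-\lambda'|,\qquad\lambda,\lambda'\notin\B.
\end{equation}
The Wiener condition enters the positive result only through the next lemma.

\begin{lemma}\label{small}
Assume \eqref{M} and \eqref{W}. There is a M\"untz product $S$ such that
\begin{equation}\label{S}
\sup_{\lambda\in\B'}e^{A|\lambda|}|S(\lambda)|<\infty\qquad\mbox{for every }A>0.
\end{equation}
\end{lemma}

\begin{proof}
For $k,l\in I_j$ put $d_{kl}=|\gamma_k-\gamma_l|+a_k+a_l$ and $K_{kl}=\log(2^{j+2}/d_{kl})\ge\log2$. We claim that every probability vector $(p_k)_{k\in I_j}$ satisfies
\begin{equation}\label{energy}
L_j\le C\sum_{k,l\in I_j}p_kp_lK_{kl},
\end{equation}
with an absolute constant. Indeed, the mean of $\log|x-x'|$ over $[\gamma_k,\gamma_k+a_k]\times[\gamma_l,\gamma_l+a_l]$ is at least $\log(d_{kl}/(8e))$. To see this, let $a_k\ge a_l$. If $|\gamma_k-\gamma_l|\ge2a_k$, then $|x-x'|\ge d_{kl}/4$. Otherwise $d_{kl}\le4a_k$, and the mean in $x$ alone is at least $\log(a_k/(2e))$. Now spread the mass $p_k$ uniformly over $[\gamma_k,\gamma_k+a_k]$. The resulting measure $\nu$ satisfies $\iint\log|x-x'|\,d\nu\,d\nu\le\log\capa E_j$, which gives \eqref{energy}.

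In each nonempty block $I_j$, choose $p$ to minimize the quadratic form in \eqref{energy}. Differentiating towards the $k$-th vertex of the simplex shows that $\sum_lp_lK_{kl}$ is at least the minimum. So $\sum_lp_lK_{kl}\ge cL_j$ for every $k\in I_j$.

By \eqref{W}, there are positive numbers $A_j\to\infty$ with $\sum A_j/L_j<\infty$. Set
$$
n_k=\lceil A_j2^jp_k/L_j\rceil\quad(k\in I_j),\qquad S(\lambda)=\prod_{k\ge1}(1+\lambda/\gamma_k)^{n_k}.
$$
This is a M\"untz product, since $\sum n_k/\gamma_k\le\sum A_j/L_j+\sum1/\gamma_k$. If $k,l\in I_j$ and $|\lambda+\gamma_k|\le2r_k$, then
$$
|1+\lambda/\gamma_l|\le2^{-j}\big(d_{kl}+2(2^{j+1}d_{kl})^{1/2}\big)\le10\,e^{-K_{kl}/2}.
$$
For $l\notin I_j$ we use $\log|1+\lambda/\gamma_l|\le|\lambda|/\gamma_l$. Since $\sum_{l\in I_j}n_l\le C2^j$ and $|\lambda|\le3\cdot2^j$, we obtain
$$
\log|S(\lambda)|\le C2^j-\frac12\sum_{l\in I_j}n_lK_{kl}\le(C-cA_j)2^j.
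$$
This proves \eqref{S}.
\end{proof}

\subsection{Observability}

Assume \eqref{M} and \eqref{W}. We split each $w\in\E$ into a memory part and a heat part. Splittings of this kind go back to \cite{LZ} for thermoelasticity, and are also used in \cite{BKL,WZZ}.

By \eqref{lip}, $q+\mu_i$ has at most one zero $\lambda_i$ outside $\B$. It is simple, and $|\lambda_i+\mu_i|\le1$. If there is none, we put $\lambda_i=-\mu_i$. All exponents occurring in $\E$ thus lie in
$$
Z=\B'\cup\{\lambda:\dist(\lambda,(-\infty,0])\le1\}.
$$
For large $r$ we have $Z\subset\Sigma_r$ and $\dist(Z,\Gamma_r)\ge1$. If $F$ is holomorphic near $Z$, we define $F(\partial_t)$ on $\E$ by
$$
F(\partial_t)(t^le^{\lambda t}e_i)=\partial_\lambda^l\big(F(\lambda)e^{\lambda t}\big)e_i.
$$
This calculus is multiplicative, $e^{s\partial_t}$ is translation by $s$, and $\h\psi(\partial_t)w=\psi*w$ for compactly supported $\psi$.

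Consider the locally Lipschitz function
$$
\beta(\lambda)=\max_{k\ge0}\,\min\big\{1,(2-|\lambda+\gamma_k|/r_k)_+\big\},
$$
which equals $1$ on $\B$ and $0$ outside $\B'$. Let $w^\flat$ be obtained from $w\in\E$ by multiplying each term with exponent $\lambda$ by $\beta(\lambda)$, and put $w^\sharp=w-w^\flat$. This splitting commutes with every $F(\partial_t)$, and $w^\sharp$ has the form $\sum_ic_ie^{\lambda_it}e_i$.

\begin{lemma}\label{heat}
For every nonempty open set $U\subset\Omega$ and every $\delta>0$,
$$
\|w^\sharp(t)\|\le C\|w^\sharp\|_{L^2((t-\delta,t)\times U)},\qquad\forall\,w\in\E,\ t\in\R.
$$
\end{lemma}

\begin{proof}
Let $\pi_k$ be the orthogonal projection onto the span of the $e_i$ with $\mu_i\le k^2$. The spectral inequality of \cite{LR,LZ} states that $\|\pi_kg\|\le e^{Ck}\|\pi_kg\|_{L^2(U)}$ for $k\ge1$. By \cite[Theorem 2.1]{BP}, any contraction semigroup with $\|(1-\pi_k)e^{t\mathcal A}\|\le e^{-k^2t}$ then satisfies $\|e^{\delta\mathcal A}g\|\le C\|e^{t\mathcal A}g\|_{L^2((0,\delta)\times U)}$. Apply this to $\mathcal Ae_i=(\lambda_i-1)e_i$ and $g=w^\sharp(t-\delta)$.
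\end{proof}

Given $\delta\in(0,1]$, let $\Theta$ and $\Phi=\Theta DS$ be provided by Lemma \ref{mult} with $H=DS$. Since $|S|\ge1$ on $\ii\R$, the functions $\Theta D$ and $\Theta Dq$ also belong to $\mathcal P_\delta$. We estimate the memory part in terms of
$$
\Nw=\max_{T\le t\le T+2}\|w(t)\|.
$$

\begin{lemma}\label{slow}
There is a constant $C$ such that, for all $F$ holomorphic near $Z$ and all $w\in\E$,
$$
\|(F\Theta D)(\partial_t)w^\flat(T)\|\le C\,\Nw\sup_{\lambda\in\B'}e^{2|\lambda|}|F(\lambda)|.
$$
\end{lemma}

\begin{proof}
We may suppose $|F|\le e^{-2|\lambda|}$ on $\B'$. Fix $i$, put $g(t)=\chi_{\{t>0\}}w_i(T+t)$, and let $W=\h g$, a rational function. We bound $W$ as in the theory of mean periodic functions (\cite{K}). Write $\Theta D(q+\mu_i)=\h\kappa$, where $\kappa$ is supported in $[-\delta,\delta]$ and $\|\kappa\|_{L^1}\le C(1+\mu_i)$. Since $\kappa*w_i=0$, the function $\kappa*g$ is supported in $[-\delta,\delta]$ and depends only on $w_i|_{(T,T+2)}$. Its transform is $\h\kappa W$, so
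\begin{equation}\label{carl}
|\Theta DW(\lambda)|\le Ce^{|\lambda|}\frac{1+\mu_i}{|q(\lambda)+\mu_i|}\|w_i\|_{L^2(T,T+2)}.
\end{equation}

By the Cauchy--Pompeiu formula, with $dA$ the area measure,
\begin{equation}\label{pomp}
(F\Theta D)(\partial_t)w_i^\flat(T)=\sum_\lambda\beta(\lambda)\operatorname{Res}_\lambda(F\Theta DW)=-\frac1\pi\int_{\B'}\bar\partial\beta\;F\Theta DW\,dA.
\end{equation}
The formula applies because $\beta=1$ near every multiple pole of $W$ and $F\Theta D$ decays exponentially on $\B'$.

Let $O_k=\{|\lambda+\gamma_k|\le2r_k\}\setminus\B$. Then $|\bar\partial\beta|\le\sum_kr_k^{-1}\chi_{O_k}$ almost everywhere. If $O_k$ is nonempty, let $\lambda_*$ minimize $|q+\mu_i|$ on it. By \eqref{lip},
$$
|q(\lambda)+\mu_i|\ge\tfrac12|q(\lambda)-q(\lambda_*)|\ge\tfrac14|\lambda-\lambda_*|,\qquad\lambda\in O_k.
$$
Hence $\int_{O_k}|q+\mu_i|^{-1}dA\le Cr_k$, uniformly in $i$ and $k$. Also $1+\mu_i\le|q(\lambda)+\mu_i|+|\lambda|+2$ on $O_k$. Inserting \eqref{carl} in \eqref{pomp}, we obtain
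$$
|(F\Theta D)(\partial_t)w_i^\flat(T)|\le C\|w_i\|_{L^2(T,T+2)}\sum_{k\ge0}(1+\gamma_k)e^{-\gamma_k/2}.
$$
The series converges by \eqref{M}. It remains to square and sum over $i$.
\end{proof}

\begin{theorem}\label{thobs}
Assume \eqref{M} and \eqref{W}, and let $G$ be covering. Then \eqref{obs} holds.
\end{theorem}

\begin{proof}
By compactness of $\overline\Omega$, there are $\delta\in(0,1]$, finitely many times $t_1\le t_2\le\cdots$, and nonempty open sets $U_\ell$ with union $\Omega$, such that
$$
[t_\ell-2\delta,t_\ell+2\delta]\times U_\ell\subset G^*.
$$
Take $\Phi=\Theta DS$ for this $\delta$. Let $N$ be large, and let $\varepsilon_N=(C_0/N)^N$ with $C_0$ from Lemma \ref{divi}. Below, $C$ is independent of $N$. For $w\in\E$ put $v=\partial_t^N\Phi(\partial_t)w$.

Let $t\in[T,T+2]$, and apply \eqref{bez} with $s=t-t_\ell$. This gives
\begin{equation}\label{three}
w(t)=(\psi*w)(t_\ell)+R(\partial_t)v^\flat(t_\ell)+R(\partial_t)v^\sharp(t_\ell),
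\end{equation}
where $|R|\le\varepsilon_N$ on $Z$. The first term is observed directly:
\begin{equation}\label{t1}
\|(\psi*w)(t_\ell)\|_{L^2(U_\ell)}\le C_N\|w\|_{L^2(G^*)}.
\end{equation}

For the second term, the inequality $(x/N)^N\le e^x$ gives $\varepsilon_N|\lambda|^N\le2^{-N}e^{2C_0|\lambda|}$. Let $t'\in[0,T]$. Apply Lemma \ref{slow} to $F=e^{(t'-T)\lambda}\lambda^NSR$ and to $F=\varepsilon_Ne^{(t'-T)\lambda}\lambda^NS$. By \eqref{S} with $A=2C_0+T+2$, we get
\begin{equation}\label{t2}
\|R(\partial_t)v^\flat(t')\|+\varepsilon_N\|v^\flat(t')\|\le C2^{-N}\Nw.
\end{equation}

For the third term, let $Q_1=(t_1-\delta,t_1)\times U_1$. Since $v$ is the convolution of $w$ with a smooth function supported in $[-\delta,\delta]$, we have $\|v\|_{L^2(Q_1)}\le C_N\|w\|_{L^2(G^*)}$. We use in turn $\re\lambda_i\le1$ and $t_\ell\ge t_1$, then Lemma \ref{heat}, then \eqref{t2}:
\begin{equation}\label{t3}
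\begin{aligned}
\|R(\partial_t)v^\sharp(t_\ell)\|&\le e^T\varepsilon_N\|v^\sharp(t_1)\|\le C\varepsilon_N\big(\|v\|_{L^2(Q_1)}+\|v^\flat\|_{L^2(Q_1)}\big)\\
&\le C_N\|w\|_{L^2(G^*)}+C2^{-N}\Nw.
\end{aligned}
\end{equation}

Take the $L^2(U_\ell)$ norm in \eqref{three}, insert \eqref{t1}--\eqref{t3}, sum over $\ell$ and maximize over $t$. We arrive at
$$
\Nw\le C_N\|w\|_{L^2(G^*)}+C2^{-N}\Nw.
$$
For $N$ large the last term is absorbed, and \eqref{obs} follows.
\end{proof}

\subsection{The criterion and its consequences}

We can now state the main result.

\begin{theorem}\label{main}
Let $M$ be of the form \eqref{class}, and let $T>0$. The following are equivalent:

(i) conditions \eqref{M} and \eqref{W} hold;

(ii) equation \eqref{eq} is controllable to rest from every covering region;

(iii) some $y_0\ne0$ can be brought to rest from some intermittent region;

(iv) there are a solution $y$ that comes to rest, a time $t_0\ge0$ and an open set $U\subset\Omega$ such that $u\chi_{\omega(t)}$ vanishes on $(t_0,\infty)\times U$ but $y$ does not.
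\end{theorem}

\begin{proof}
Theorem \ref{thobs} and Proposition \ref{dual} show that (i) implies (ii). The region \eqref{two} shows that (ii) implies (iii). The proof of Corollary \ref{pause} uses the failure of (i) only through the conclusion of Theorem \ref{rigid}, which is the negation of (iv). So (iii) implies (iv). Finally, (iv) implies (i) by Theorem \ref{rigid}.
\end{proof}

For regularly spaced rates the capacities can be eliminated.

\begin{corollary}\label{series}
Assume \eqref{M}. In the series below, $k$ runs over large indices.

(i) If $\sum1/\log(\gamma_k/a_k)<\infty$, then \eqref{W} holds.

(ii) If $\gamma_k=k^b$ with $b>1$ and $(a_k)$ is nonincreasing, then \eqref{W} holds if and only if $\sum1/\log(1/a_k)<\infty$.
\end{corollary}

\begin{proof}
The set function $1/\log(d/\capa(\cdot))$ is subadditive on the Borel subsets of a set of diameter at most $d$ (\cite[Theorem 5.1.4]{Ra}). An interval of length $a$ has capacity $a/4$. With $d=2^{j+1}$ we get, for large $j$,
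$$
\frac1{L_j+\log2}\le\sum_{k\in I_j}\frac1{\log(\gamma_k/a_k)}.
$$
This proves (i) and the sufficiency in (ii).

For the necessity, let $N_j\asymp2^{j/b}$ be the cardinality of $I_j$, and let $\Lambda_j=\max_{k\in I_j}\log(1/a_k)$. We have $d_{kl}\ge c2^j|k-l|/N_j$ and $d_{kk}=2a_k$. Inequality \eqref{energy} with $p_k=1/N_j$ gives $L_j\le C(1+\Lambda_j/N_j)$. So \eqref{W} implies $\sum N_j/\Lambda_j<\infty$. By monotonicity,
$$
\sum_{k\in I_{j+1}}\frac1{\log(1/a_k)}\le\frac{N_{j+1}}{\Lambda_j}\le\frac{CN_j}{\Lambda_j},
$$
and the claim follows.
\end{proof}

When only \eqref{W} fails, rest can still be reached by a control that sweeps the domain without interruption.

\begin{proposition}\label{sep}
Assume \eqref{M}. Then \eqref{eq} is controllable to rest from every separating region.
\end{proposition}

\begin{proof}
Let $\theta$ be as in Definition \ref{def}. Let $V_\delta$ be the union of the translates of $\operatorname{supp}\nabla_{t,x}\theta$ by times in $[-\delta,\delta]$, and choose $\delta$ with $V_{3\delta}\subset G$. Then $\theta=1$ for $t\le3\delta$ and $\theta=0$ for $t\ge T-3\delta$. By Lemma \ref{mult} with $H=D$, we can write $\Theta D=\h\kappa$ and $\Theta Dm=\h\kappa_1$, with $\kappa,\kappa_1$ smooth and supported in $[-\delta,\delta]$. Extending $M$ by zero to negative times, we have $M*\kappa=\kappa_1$.

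Let $y^0$ be the uncontrolled solution. Choose a large $r$ such that $\Theta D\ne0$ on $\Gamma_r$, and set
$$
v(t)=\frac1{2\pi\ii}\int_{\Gamma_r}\frac{e^{\lambda t}}{\Theta(\lambda)D(\lambda)}(q(\lambda)-\Delta)^{-1}y_0\,d\lambda,\qquad t>0.
$$
By \eqref{rays}, $v$ is smooth with values in $H^2(\Omega)\cap H^1_0(\Omega)$. By \eqref{inv} and its analogue for $M*y^0$, we have $\kappa*v=y^0$ and $\kappa_1*v=M*y^0$ for $t>\delta$. Extend $(1-\theta)v$ by zero to $t\le0$, and define
$$
y=y^0-\kappa*[(1-\theta)v],\qquad\mbox{so that}\qquad M*y=M*y^0-\kappa_1*[(1-\theta)v].
$$
Near a point outside $V_\delta$, the function $\theta$ is constant on the range of both convolutions. There $y=\theta y^0$ and $M*y=\theta\,(M*y^0)$. Hence $y_t-\Delta y+M*y$ is an $L^2$ function supported in $V_\delta\subset G$. Moreover $y(0)=y_0$, and $y=0$ for $t\ge T$.
\end{proof}

Finally, we consider memory in the principal part, as in the opening model of \cite{CZZ} and in \cite{LZZ}:
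\begin{equation}\label{CG}
y_t-\Delta y-\int_0^tM(t-s)\Delta y(s)\,ds=u\chi_{\omega(t)},\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0.
\end{equation}

\begin{theorem}\label{thCG}
Let $M$ be completely monotone, with $M(0)$ and $M'(0)$ finite. Then statements (i), (ii) and (iii) of Theorem \ref{main} remain equivalent when \eqref{eq} is replaced by \eqref{CG}.
\end{theorem}

\begin{proof}
We use the resolvent kernel $\varrho$, defined by $\varrho+M*\varrho=M$, as in MacCamy's classical reduction. It is completely monotone (\cite[Theorem 5.3.1]{GLS}), with $\varrho(0)=b:=M(0)$ and $\varrho'(0)$ finite. Put $z=y+M*y$, so that $y=z-\varrho*z$. Then $y$ solves \eqref{CG} if and only if $e^{-bt}z$ solves \eqref{eq} with the control $e^{-bt}u$ and the bounded completely monotone kernel $\wt M=-e^{-bt}\varrho'$.

For $t>T$ we have $y_t=\Delta z$, so $z$ comes to rest if $y$ does. Conversely, if $z$ comes to rest, then $y$ is constant for $t\ge T$, and
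$$
\Big(1+\int_0^{t-T}M(s)\,ds\Big)\|y(T)\|\le CM(t-T).
$$
Letting $t\to\infty$ gives $y(T)=0$. It therefore suffices to show that (i) holds for $M$ exactly when it holds for $\wt M$.

Mark the objects associated with $\wt M$ by a tilde. Laplace transformation gives
\begin{equation}\label{rel}
\wt q(\lambda-b)\,(1+m(\lambda))=\lambda.
$$
So $m$ is meromorphic in $\C$ if and only if $\wt m$ is. In that case the poles of $\wt m(\cdot-b)$ are the zeros of $1+m$, which are real and interlace with the poles of $m$. Thus \eqref{M} holds for both kernels or for neither.

Suppose it holds for both. By \eqref{rel} and \eqref{lip}, for large $r$,
$$
\zeta\in\wt\Xi_r\ \Longrightarrow\ b-\zeta\in\B,\qquad\qquad\zeta\in\Xi_r\ \Longrightarrow\ -b-\zeta\in\wt\B.
$$
Let one kernel satisfy \eqref{W}, and let $S$ be its product from Lemma \ref{small}. With the appropriate sign, $S(\pm b-\zeta)$ is $O(e^{-|\zeta|})$ on the set $\Xi_r$ of the other kernel. It is a nonzero polynomial times $\prod(1-\zeta/x_l)$, where $x_l>0$ and $\sum1/x_l<\infty$. Since $|1+\zeta/x_l|\ge1$ for $\re\zeta>0$, the Blaschke product with zeros $x_l$ obeys the same bound for large $r$. A Blaschke product is never $O(e^{-c\re\zeta})$ in the whole half-plane. By Lemma \ref{spread}, the other kernel satisfies \eqref{W} too.
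\end{proof}

\section{Further comments}\label{s5}

Several questions remain open.

\begin{itemize}
\item When \eqref{M} holds and \eqref{W} fails, we have not characterized the regions that give controllability to rest. Separating regions do, and intermittent ones do not. The main undecided case is a small ball that travels continuously through a domain of dimension $n\ge2$. By Theorem \ref{rigid}, a controlled solution would have to be supported, at each time, in the closure of the remaining track of the ball.

\item The negative results concern rest. They do not exclude the weaker property \eqref{mt}. The positive results for \eqref{eq} imply \eqref{mt}, because the memory term of a solution at rest vanishes for all $t\ge T$.

\item The proof of Theorem \ref{thobs} is unchanged if the terms of the series in \eqref{norm} have arbitrary signs. The converse uses their common sign in \eqref{sign}. For mixed signs, nearby poles may nearly cancel, and we do not know the exact criterion. Unbounded kernels such as $\sum e^{-k^2t}$ are not treated either.

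\item The convolutions in Section \ref{s4} require $G$ to be open. It would be interesting to know whether, under \eqref{M} and \eqref{W}, the measurable regions of \cite{WZZ} also give controllability to rest, and how the cost of the control depends on the series \eqref{W}.
\end{itemize}

\end{document}
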